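# Breakdown of Metric Distributional Discrepancy in Metric Space: Six Outliers Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank tests are trusted because a few bad observations should not decide their outcome. The metric distributional discrepancy (MDD) of Pan et al. (2021) tests the independence of a random element $X$ and a categorical variable $Y$ from ranks of distances, and it was proposed as a robust test. In this paper, we ask how many outliers, placed after the data are seen, are needed to make it reject. In a Hilbert space this number does not grow with the sample size $n$. For two balanced classes at the 5% level, six outliers force rejection for every sufficiently large affinely independent sample, and five do not always suffice. We also prove that the classical Cramér–von Mises critical values are asymptotically valid and sharp for MDD over all metric spaces. With these critical values, the number of outliers needed in $\mathbb R^s$, $s\le n$, is of order $\min(\sqrt n,n/s)$ for every distribution with a density. Finally, capping the contribution of each ball center restores resistance to order $\sqrt n$ outliers in every metric space. The capped tests attain the minimax separation rate under $m\lesssim\sqrt n$ outliers, which we show to be $(1+m)/n$.

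## 1. Introduction

Curves, directions and shapes are now routine objects of statistical analysis. They are usually produced by segmentation and registration, and a failure in either step can leave an observation far from the rest. A test for such data should therefore work from distances alone, and its conclusion should not rest on a handful of points.

Several methods use only the order of distances. They include the test of Heller et al. (2013), ball divergence (Pan et al., 2018) and the metric distribution function (Wang et al., 2021). For a categorical $Y$, Pan et al. (2021) introduced MDD as an extension of the univariate test of Cui and Zhong (2019). They described it as distribution-free and robust to outliers, because it requires no distributional or moment assumptions. For the closely related ball divergence, Banerjee and Ghosh (2022) bounded the permutation critical value by a multiple of $1/(\alpha n)$ and obtained the dimension-free separation rate $1/n$ for uncontaminated data.

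The number of observations needed to reverse a test has been studied since Ylvisaker (1977); see He et al. (1990) and, recently, Ke and Avella Medina (2026). Canonne et al. (2023) showed for Gaussian mean testing that outliers chosen after seeing the sample are more harmful than outliers chosen beforehand. The work closest to ours is Schrab and Kim (2025). They proved that two-sample and independence tests with a fixed bounded kernel can tolerate order $\sqrt n$ corrupted observations with no loss in the separation rate.

However, MDD has no fixed kernel. Each observation is counted in balls, and it also serves as the center of $n$ balls. An outlier thus chooses an order in which the entire sample is read. To our knowledge, the effect of this second role has not been studied.

In this paper, we obtain the following results. (i) The Cramér–von Mises law is asymptotically least favorable for MDD at the usual levels. (ii) In Hilbert space, a bounded number of outliers forces rejection, and we find the exact worst-case number. The same holds on high-dimensional spheres and shape spaces, and for a smooth norm on $\mathbb R^3$. (iii) In $\mathbb R^s$, the largest value of the statistic attainable with $m$ outliers grows like $m(m+s)/n$, uniformly over all densities. (iv) A capped statistic removes this weakness at a cost in uniform power that no test can avoid.

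Section 2 introduces the breakdown number and states the results. Section 3 gives numerical values and examples, and Section 4 concludes. The proofs are in the appendix.

## 2. Breakdown of metric distributional discrepancy

### 2.1 The statistic and its breakdown number

Let $(\mathcal M,d)$ be a separable metric space and let $X$ have law $\nu$ on $\mathcal M$. Let $Y$ take the values $1,\dots,R$, $R\ge2$, with fixed probabilities $p_r>0$. Write $F(x,x')=P\{d(x,X)\le d(x,x')\}$, and let $F_r(x,x')$ be the same probability given $Y=r$. Pan et al. (2021) define
$$
MDD(X|Y)=\sum_{r=1}^Rp_r\iint[F_r(x,x')-F(x,x')]^2\,d\nu(x)\,d\nu(x').
$$
The null hypothesis $H_0$ is that $X$ and $Y$ are independent.

As is usual for rank tests, we exclude ties. Every law is assumed *continuous*, meaning that $P\{d(X,X')=d(X,X'')\}=0$ for independent copies. A *data set* is a set of labeled points $(x_i,y_i)$, $i\le n$, such that for each $i$ the $n$ distances $d(x_i,x_j)$ are distinct. Its class sizes are $n_r$, and $\hat p_r=n_r/n$.

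Suppose that $z\in\mathcal M$ has distinct distances to $x_1,\dots,x_n$. Let $S_{r,l}(z)$ be the number of members of class $r$ among the $l$ points nearest to $z$, minus $l\hat p_r$. Then
$$
T(z)=\sum_{r=1}^R\sum_{l=1}^n\frac{S_{r,l}(z)^2}{n\,n_r}
$$
is the $R$-sample Cramér–von Mises statistic of the distances from $z$ (Kiefer, 1959). The test statistic of Pan et al. (2021) is its average over the data:
$$
T=n\widehat{MDD}(X|Y)=\frac1n\sum_{i=1}^nT(x_i).
$$

Let $\chi_j^2$ be independent chi-square variables with $R-1$ degrees of freedom, and define $K$ and $q$ by
$$
K=\sum_{j=1}^\infty\frac{\chi_j^2}{\pi^2j^2},\qquad P(K>q)=\alpha .
$$
We assume throughout that $q>R/6$. For $R=2$ this holds whenever $\alpha\le0.1$.

We consider two calibrations. The *tabulated test* rejects when $T>q$. The *permutation test* rejects when the exact permutation p-value of $T$ is at most $\alpha$. A subscript $\pi$ on $P$, $E$ or $\mathrm{Var}$ refers to a uniformly random permutation of the labels.

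An *$m$-extension* of a data set is a data set obtained by adding $m$ labeled points, called outliers. The outliers may depend on the original data. The **breakdown number** $b$ is the least $m\ge0$ for which some $m$-extension is rejected.

For a tuning parameter $\tau\ge1$, we also define the **capped statistic**
$$
T^{[\tau]}=\frac1n\sum_{i=1}^n\min\{T(x_i),\,n/\tau\}.
$$
On an extension it is computed with the same $\tau$ and the enlarged sample size. Note that $T^{[1]}=T$.

Constants $c,C>0$ depend only on $(p_r)$, and on $\alpha$ and $\varepsilon$ where these occur. In a sequence of data sets we require $n_r/n\to p_r$, and the space may change with $n$. Probabilities that an extension exists are understood as outer probabilities.

### 2.2 Theoretical properties

The null limit of $T$ depends on $\nu$ and on the space. We first identify the worst case.

**Theorem 1.** *For every sequence of data sets and every $t>R/6$,*
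$$
\limsup_{n\to\infty}P_\pi(T\ge t)\le P(K\ge t).
$$
*For the points $x_i=i\,e_i$, where $(e_i)$ is the standard basis of $\ell^2$, the permutation law of $T$ converges to that of $K$.*

Hence the tabulated test has asymptotic level at most $\alpha$ uniformly over all spaces, and no smaller constant bounds all permutation critical values in the limit. For $R=2$ and $\alpha=0.05$ we have $q=0.461$. The general bound for Gaussian quadratic forms of Székely and Bakirov (2003) would give $0.640$.

Next we describe the data sets on which an outlier has the most freedom.

**Definition 1.** Suppose that the spheres $\{z:d(z,x)=t\}$ and the bisectors $\{z:d(z,x)=d(z,x')\}$, $x\ne x'$, are nowhere dense in $\mathcal M$. A data set in $\mathcal M$ is *fully rankable* if every ordering of its points is the strict order of their distances from some $z\in\mathcal M$.

Affinely independent points of a Hilbert space are fully rankable. This and other examples are verified in Section 3.2.

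**Theorem 2.** *Let $\kappa=(1-\sum_rp_r^2)/6$ and fix an integer $m$. The following statements hold for both the tabulated test and the permutation test.*

*(a) If $m\kappa>q$, then every sequence of fully rankable data sets has $b\le m$ for all large $n$. The labels of the outliers may be arbitrary.*

*(b) If $m\kappa<q$, then some sequence of fully rankable data sets in $\ell^2$ has $b>m$ for all large $n$.*

For two balanced classes at the 5% level, $q/\kappa=5.54$, so the worst-case breakdown number is six. In Euclidean space, the dimension limits the orderings available to an outlier. The next theorem measures this limitation.

**Theorem 3.** *For each $\varepsilon>0$ there is a constant $C$ with the following property. Let $n\ge C$ and $1\le s\le n$, and let $\nu$ have any density on Euclidean $\mathbb R^s$. Denote by $T_m^*$ the largest value of the statistic over all $m$-extensions of the sample. Under $H_0$, with probability at least $1-\varepsilon$,*
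$$
\frac{m(m+s)}{Cn}-C\;\le\;T_m^*\;\le\;\Big(\sqrt T+C\sqrt{\frac{m(m+s)}n}\Big)^2
\qquad\text{for all }1\le m\le n .
$$

The term $m^2/n$ comes from counting the outliers in balls. The term $ms/n$ comes from using them as centers, and it determines the breakdown number once $s$ exceeds $\sqrt n$.

**Corollary 1.** *Assume $H_0$, and let $s\le n$ and $m$ depend on $n$. In (a) and (b), let $\nu$ be as in Theorem 3, possibly depending on $n$, and put $L=\min(\sqrt n,n/s)$.*

*(a) If $m/L\to\infty$, then $P(b\le m)\to1$ for both tests.*

*(b) If $m/L\to0$, then $\limsup P(b\le m)\le\alpha$ for the tabulated test. The same holds for the permutation test if $s$ and $\nu$ are fixed, or if $\mathrm{Var}_\pi T$ is bounded away from zero in probability.*

*(c) If $\nu$ is uniform on the sphere $\mathcal M=S^{s-1}$ and $s/n^{2/3}\to\infty$, then $P(b\le1)\to1$ for the permutation test.*

We now show that capping removes the dependence on the space.

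**Theorem 4.** *For each $\varepsilon>0$ there are $\delta\in(0,1)$ and $C$ such that the following hold for all $n\ge C$, all $1\le\tau\le\sqrt n$, and every continuous law on every separable metric space.*

*(a) Under $H_0$, the probability that some extension by at most $\delta\tau$ points has $T^{[\tau]}>q$ is at most $\alpha+\varepsilon$.*

*(b) If $MDD(X|Y)\ge C\tau/n$, then with probability at least $1-\varepsilon$ the sample and all its extensions by at most $\delta\tau$ points have $T^{[\tau]}>q$.*

*(c) Under $H_0$, $P(T^{[\tau]}\ne T)\le Ce^{-\sqrt n/C}$.*

With $\tau=\sqrt n$, the capped test withstands order $\sqrt n$ outliers and is consistent whenever $MDD(X|Y)>0$. By (c), it has the same limiting power as the tabulated MDD test against every contiguous alternative. Its uniform guarantee in (b) weakens as $\tau$ grows. The last theorem shows that this is unavoidable.

**Theorem 5.** *Let $\mathcal M$ be an infinite-dimensional separable Hilbert space and $0\le m<n$. Consider any test on data sets of size $n$. Suppose that, under every null law and for every $0\le j\le m$, a sample of size $n-j$ has a rejected $j$-extension with probability at most $\alpha$. Then for every $\varepsilon\in(0,1)$ there is a law with*
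$$
MDD(X|Y)\ge c\,\varepsilon\,\frac{m+1}{n}
$$
*against which the power is at most $\alpha+\varepsilon$. Here $c$ depends only on $(p_r)$.*

**Remark 1.** Apply Theorem 4 with $\tau=\max(1,m/\delta)$ and a slightly smaller nominal level. Together with Theorem 5, it shows that for $m\le\delta\sqrt n$ the minimax separation rate in MDD is $(1+m)/n$. For a squared discrepancy with a fixed kernel, the rate of Schrab and Kim (2025) under $m$ replacements is $1/n+m^2/n^2$, which stays of order $1/n$ throughout this range.

## 3. Numerical values and examples

### 3.1 Worst-case breakdown numbers

Table 1 evaluates $\lfloor q/\kappa\rfloor+1$ using the quantiles of Anderson and Darling (1952). The entries are the large-sample values given by Theorem 2; they are not simulation results. The last row uses the two-class proportions in the experiments of Pan et al. (2021).

**Table 1.** Worst-case breakdown number of a large fully rankable data set.

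| | $\alpha=0.10$ | $\alpha=0.05$ | $\alpha=0.01$ |
|---|---|---|---|
| $q$ | 0.347 | 0.461 | 0.743 |
| $(p_1,p_2)=(1/2,1/2)$ | 5 | 6 | 9 |
| $(p_1,p_2)=(1/3,2/3)$ | 5 | 7 | 11 |

### 3.2 Fully rankable data

**Example 1 (functional data).** In a Hilbert space,
$$
\|z-x_i\|^2-\|z-x_1\|^2=\|x_i\|^2-\|x_1\|^2-2\langle z,x_i-x_1\rangle .
$$
For affinely independent points these $n-1$ differences can be prescribed freely, so the points are fully rankable. This applies almost surely when $\nu$ gives no mass to finite-dimensional affine subspaces, as for Brownian paths in $L^2[0,1]$.

**Example 2 (directions and shapes).** The distance is $\arccos\langle z,x\rangle$ on a sphere. On Kendall's planar shape space it is $\arccos|\langle z,x\rangle|$, computed from complex unit preshapes. If the $x_i$ are linearly independent, we can prescribe positive values of $\langle v,x_i\rangle$ and take $z=v/\|v\|$. Spheres and bisectors are zero sets of nonzero real-analytic functions, so they are nowhere dense. Thus shapes in general position are fully rankable when there are more landmarks than observations.

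**Example 3 (a norm on $\mathbb R^3$).** Let $g_1,g_2,\dots$ list the trigonometric polynomials with rational coefficients. Choose smooth functions $\psi_k$ with disjoint supports in $(\pi/6,\pi/3)$, and points $\beta_k$ with $\psi_k(\beta_k)=1$. In latitude $\beta$ and longitude $\theta$, put
$$
h(\beta,\theta)=\sum_k\eta_k\psi_k(\beta)g_k(\theta)
$$
on the northern hemisphere, and extend $h$ by $h(-w)=h(w)$. Take $\eta_k>0$ so small that $h$ is smooth with small $C^2$ norm. Then $\|w\|=|w|\{1+h(w/|w|)\}$ is a smooth strictly convex norm, as close to the Euclidean norm as we wish.

For $x=(\cos\theta,\sin\theta,0)$ and $z_k=(0,0,-\tan\beta_k)$,
$$
\|x-z_k\|=\{1+\eta_kg_k(\theta)\}/\cos\beta_k .
$$
Hence every ordering of finitely many points of the equator is realized. Spheres are nowhere dense in any normed space. By strict convexity, the bisector of $x,x'$ meets each line parallel to $x-x'$ at most once, so it is nowhere dense too. Theorem 2 therefore applies to uniform samples from a circle in one fixed three-dimensional normed space.

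## 4. Conclusion

We have shown that the resistance of the MDD test is governed by the orderings that a single point can impose on the sample. At the Cramér–von Mises critical value it is of order $\sqrt n$ in low Euclidean dimension, and it decreases once the dimension passes $\sqrt n$. In Hilbert space it is a small explicit constant under either calibration. Capping restores the order $\sqrt n$ with the optimal loss of uniform power.

These results concern outliers that may depend on the sample, so they do not conflict with the good behavior of MDD under heavy-tailed sampling. We have not determined the minimax rate of Remark 1 in $\mathbb R^s$, nor the exact breakdown order of the permutation test when its null variance tends to zero.

## Appendix: Technical details

In the deterministic lemmas we assume $n_r\ge p_rn/2$ for every $r$. For a random sample this fails with probability at most $Ce^{-cn}$. Primes on statistics refer to an $m$-extension with outliers $z_1,\dots,z_m$, where $m\le n$ and $N=n+m$.

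**Lemma A.1.** *(i) We have*
$$
T(z)\le\frac{n^2-\sum_rn_r^2+R-1}{6n}\le\frac n6 .
$$
*The first bound is attained if the classes occur one after another in the order of distance from $z$.*

*(ii) If $z$ has distinct distances to all $N$ points, then $|\sqrt{T'(z)}-\sqrt{T(z)}|\le Cm/\sqrt n$. Moreover, for every $\tau\ge1$,*
$$
\Bigg|\sqrt{T'^{[\tau]}}-\Big(\frac nNT^{[\tau]}+\frac1N\sum_{a=1}^m\min\{T(z_a),n/\tau\}\Big)^{1/2}\Bigg|\le\frac{Cm}{\sqrt n}.
\tag{A.1}
$$

*Proof.* (i) Let $a_{r,l}$ be the fraction of class $r$ that lies among the $l$ nearest points. Since $\sum_r\hat p_ra_{r,l}=l/n$,
$$
T(z)=\sum_{l=1}^n\frac ln\Big(1-\frac ln\Big)-\sum_r\hat p_r\sum_{l=1}^na_{r,l}(1-a_{r,l}).
$$
The first sum is $(n^2-1)/(6n)$. The sequence $a_{r,l}$ visits each of $1/n_r,\dots,1$, so the inner sum is at least $(n_r^2-1)/(6n_r)$. Equality holds when class $r$ is consecutive.

(ii) Put $S_{r,l}=0$ for $l>n$. For $l\le n$, the extension changes the count of class $r$ among the nearest $l$ points by at most $m$. It also changes $l\hat p_r$ by at most $m$. For $l>n$ we have $|S'_{r,l}|\le N-l\le m$. Hence $|S'_{r,l}-S_{r,l}|\le2m$ for all $l\le N$.

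Now $\sqrt{T'(z)}$ is the Euclidean norm of the array $S'_{r,l}/\sqrt{Nn_r'}$. Replacing $S'$ by $S$ changes this norm by at most $Cm/\sqrt n$. The resulting array equals $S_{r,l}/\sqrt{nn_r}$ multiplied by factors in $[1-m/n_r,1]$. Since $\sqrt{T(z)}\le\sqrt n$, removing these factors changes the norm by at most $Cm/\sqrt n$. This proves the first assertion.

The square roots of the two caps differ by at most $\sqrt N-\sqrt n\le m/\sqrt n$. So the same bound holds after capping, and Minkowski's inequality over the $N$ centers gives (A.1). ∎

Before proving Theorem 1, we describe the permutation law. Let $\rho_{ik}$ be the rank of $x_k$ in distance from $x_i$, and define
$$
\phi_k=\frac1n\big(I(\rho_{ik}\le l)-l/n\big)_{i,l\le n}\in\mathbb R^{n^2}.
$$
Then $|\phi_k|\le1$, $\sum_k\phi_k=0$, and
$$
T=\sum_r\frac1{n_r}\Big|\sum_{k:y_k=r}\phi_k\Big|^2 .
$$
Let $G$ be the Gram matrix of the $\phi_k$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G/n$. Their sum is $(n^2-1)/(6n^2)$. Put $Q=\sum_j\lambda_j\chi_j^2$. Comparing a Riemann sum with its integral gives
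$$
G_{kk'}=\frac1n\sum_i\gamma\Big(\frac{\rho_{ik}}n,\frac{\rho_{ik'}}n\Big)+O(1/n),
\tag{A.2}
$$
where
$$
\gamma(u,v)=\int_0^1\{I(u\le t)-t\}\{I(v\le t)-t\}\,dt=\frac13-\max(u,v)+\frac{u^2+v^2}2
$$
is Lipschitz. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma A.2.** *(i) $E_\pi T=(R-1)(n+1)/(6n)$ for any positive class sizes, and*
$$
\mathrm{Var}_\pi T\le C(\|G/n\|_F^2+1/n).
$$

*(ii) Along every sequence of data sets, the Lévy distance between the permutation law of $T$ and the law of $Q$ tends to zero.*

*(iii) If $G$ is padded with zeros, then $\|G'/N-G/n\|_F^2\le Cm/n$. Consequently, if $m=o(n)$, the Lévy distance between the permutation laws of $T'$ and $T$ tends to zero.*

*Proof.* (i) More generally, let $u_1,\dots,u_n$ have norm at most one, sum zero and Gram matrix $\Gamma$. Define $T_u$ by replacing $\phi_k$ with $u_k$. We claim that
$$
E_\pi T_u=\frac{R-1}{n-1}\operatorname{tr}\Gamma,\qquad
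\mathrm{Var}_\pi T_u\le C\big(\|\Gamma/n\|_F^2+1/n\big).
\tag{A.3}
$$
Fix $r$ and put $\xi_k=I(y_k=r)-\hat p_r$. The $r$th term of $T_u$ is $n_r^{-1}\sum_{k,k'}\Gamma_{kk'}\xi_k\xi_{k'}$. The rows of $\Gamma$ sum to zero, $E_\pi\xi_1^2=\hat p_r(1-\hat p_r)$, and $E_\pi\xi_1\xi_2=-E_\pi\xi_1^2/(n-1)$. These identities give the mean.

The diagonal part $\sum_k\Gamma_{kk}\xi_k^2$ is affine in $\xi$ with bounded coefficients, so its variance is at most $Cn$. For the off-diagonal part, let $\Sigma_2,\Sigma_3,\Sigma_4$ be the sums of $\Gamma_{ab}^2$, $\Gamma_{ab}\Gamma_{ac}$ and $\Gamma_{ab}\Gamma_{ce}$ over distinct indices. The zero row sums give
$$
\Sigma_3=\sum_a\Gamma_{aa}^2-\Sigma_2,\qquad 2\Sigma_2+4\Sigma_3+\Sigma_4=(\operatorname{tr}\Gamma)^2\le n^2 .
$$
The second moment of the off-diagonal part is
$$
2\Sigma_2E_\pi\xi_1^2\xi_2^2+4\Sigma_3E_\pi\xi_1^2\xi_2\xi_3+\Sigma_4E_\pi\xi_1\xi_2\xi_3\xi_4 .
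$$
Since $\sum_k\xi_k=0$, we have $|E_\pi\xi_1\xi_2\xi_3\xi_4|\le3/(n-3)$. The second moment is therefore at most $C(\|\Gamma\|_F^2+n)$. This proves (A.3).

(ii) It suffices to treat subsequences along which each $\lambda_j$ converges, say to $\lambda_j^\infty$. Project the $\phi_k$ on the first $J$ eigenvectors of $n^{-1}\sum_k\phi_k\phi_k^\top$ and on the orthogonal complement. This gives $T=T_{\le J}+T_{>J}$. Split $Q$ in the same way.

Since $\lambda_j\le1/(6j)$, (A.3) shows that $T_{>J}$ has variance at most $C(1/J+1/n)$. The same bound holds for $Q_{>J}$, and the two means differ by $O(1/n)$.

Consider the $R$ class sums of the leading projections, divided by $\sqrt{n_r}$. Their summands are $O(n^{-1/2})$, and their covariance converges to
$$
\big(I_R-\sqrt p\,\sqrt p^{\,\top}\big)\otimes\operatorname{diag}(\lambda_1^\infty,\dots,\lambda_J^\infty),
$$
where $\sqrt p=(\sqrt{p_r})_r$. By the combinatorial central limit theorem (Hoeffding, 1951) and the Cramér–Wold device, they are jointly asymptotically normal. The first factor is a projection of rank $R-1$. Thus $T_{\le J}$ and $Q_{\le J}$ have the same limit law. Let $J\to\infty$.

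(iii) An extension changes each old normalized rank by $O(m/n)$. By (A.2), it changes each old entry of $G$ by $O(m/n)$. There are at most $2mN$ new entries, each bounded by one. This proves the norm bound. The Hoffman–Wielandt inequality gives $\sum_j(\lambda_j'-\lambda_j)^2\le Cm/n$. The eigenvalue sums differ by $O(n^{-2})$, so $E(Q'-Q)^2\to0$ when $m=o(n)$. Now apply (ii). ∎

**Proof of Theorem 1.** Put $v_l=(I(k\le l)-l/n)_{k\le n}$ and $A=n^{-2}\sum_{l<n}v_lv_l^\top$. The Gram matrix of the $v_l$ is $(\min(l,l')-ll'/n)_{l,l'<n}$. Its inverse is tridiagonal, with $2$ on the diagonal and $-1$ beside it. Hence the nonzero eigenvalues of $A$ are
$$
\mu_j=\{2n\sin(\pi j/2n)\}^{-2},\qquad j<n .
$$
We have $\mu_j\to(\pi j)^{-2}$ and $\mu_j\le(2j)^{-2}$. Thus $Q^\circ=\sum_j\mu_j\chi_j^2$ converges to $K$ in $L^1$.

The matrix $G/n$ is the average of $n$ conjugates of $A$ by permutation matrices, one for each center. The sum of the $j$ largest eigenvalues is a convex function of a symmetric matrix. Therefore $(\lambda_j)_{j<n}$ is majorized by $(\mu_j)_{j<n}$. In particular, its entries are positive.

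We use Theorem 1 of Roosta-Khorasani and Székely (2015), which extends a result of Bakirov (1995). It states the following. Let $Z_j$ be independent gamma variables with shape $a$ and rate $\beta$, and let a positive vector $\lambda$ be majorized by $\mu$. Then
$$
P\Big(\sum_j\lambda_jZ_j\ge t\Big)\le P\Big(\sum_j\mu_jZ_j\ge t\Big)
\quad\text{for }t>\frac{2a+1}{2\beta}\sum_j\mu_j .
$$
With $a=(R-1)/2$ and $\beta=1/2$, this threshold is less than $R/6$. For $R/6<t'<t$, Lemma A.2(ii) now gives
$$
P_\pi(T\ge t)\le P(Q\ge t')+o(1)\le P(Q^\circ\ge t')+o(1)\longrightarrow P(K\ge t').
$$
Let $t'\uparrow t$.

For $x_i=ie_i$, we have $\rho_{ik}\in\{k,k+1\}$ whenever $i\ne k$. By (A.2) and its analogue for $A$, $\|G/n-A\|_F\to0$. As in Lemma A.2(iii), $E(Q-Q^\circ)^2\to0$. The last assertion follows from Lemma A.2(ii). ∎

**Proof of Theorem 2.** (a) Choose $z$ from which the classes occur one after another. The same ordering is seen throughout a neighborhood of $z$. Spheres and bisectors are nowhere dense, so we can successively choose $m$ outliers in this neighborhood without creating ties.

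By Lemma A.1(i), $T(z_a)/n\to\kappa$. Then (A.1) with $\tau=1$ gives $\liminf T'\ge m\kappa>q$, so the tabulated test rejects. For $t\in(q,m\kappa)$, apply Theorem 1 to the extended data sets. Their permutation p-values have upper limit at most $P(K\ge t)<\alpha$.

(b) Take $x_i=ie_i$. Give the $j$th member of class $r$ the score $j/n_r$, and assign the labels to $x_1,x_2,\dots$ in increasing order of score. In an initial segment ending at score $u$, the count of class $r$ is within one of $un_r$. Hence $|S_{r,l}(0)|\le R+1$.

The ordering from $x_i$ is obtained from this one by moving $x_i$ to the front. Thus $|S_{r,l}(x_i)|\le R+2$, and $T=O(1/n)$. By Lemma A.1, $T'\le m\kappa+o(1)$ uniformly over extensions by at most $m$ points. So the tabulated test accepts all of them for large $n$.

By Theorem 1 and Lemma A.2(iii), the permutation laws of any sequence of such extensions converge to the law of $K$. Their p-values therefore have lower limit at least $P(K>m\kappa)>\alpha$. ∎

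For Theorem 3 we need a lower bound on the largest projected Wilcoxon statistic that holds for every configuration in general position. We use the normalization of Tyler (1987), which was applied to pairwise differences by Dümbgen (1998) and to sign matrices by Forster (2002). Its existence theorem is as follows (Kent and Tyler, 1988). Suppose that every subspace of $\mathbb R^s$ of dimension $k$, $0<k<s$, contains less than a fraction $k/s$ of a finite family of nonzero vectors. Then, after an invertible linear map, the corresponding unit vectors $\theta$ have average $\theta\theta^\top$ equal to $I_s/s$.

**Lemma A.3.** *Let $n\ge s+2$, and suppose that every $s+1$ of the points $x_1,\dots,x_n\in\mathbb R^s$ are affinely independent. Let $\xi_i$ be independent centered Bernoulli$(p_1)$ variables, and put*
$$
W(u)=\frac1n\sum_{i<j}(\xi_i-\xi_j)\operatorname{sign}\langle u,x_i-x_j\rangle .
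$$
*Let $W^*$ be the maximum of $W(u)$ over those $u$ for which the $\langle u,x_i\rangle$ are distinct. Then*
$$
EW^*\ge\tfrac1{10}p_1(1-p_1)\sqrt{ns},\qquad \mathrm{Var}\,W^*\le n .
$$

*Proof.* A translate of a subspace of dimension $k$, $0<k<s$, contains at most $k+1$ of the points. Thus the subspace contains at most a fraction $k/(n-1)<k/s$ of the differences $x_i-x_j$, $i\ne j$. Since $W^*$ is invariant under invertible linear maps, we may assume that the vectors $\theta_{ij}=(x_i-x_j)/|x_i-x_j|$ satisfy
$$
\sum_{i\ne j}\theta_{ij}\theta_{ij}^\top=\frac{n(n-1)}sI_s .
$$

Put $\sigma^2=n/s\ge1$ and consider the spatial ranks $w_i=n^{-1}\sum_{j\ne i}\theta_{ij}$. They have three properties. First, $|w_i|\le1$, and the Cauchy–Schwarz inequality gives
$$
\sum_i\langle w_i,\theta\rangle^2\le\sigma^2\qquad\text{for }|\theta|=1.
\tag{A.4}
$$
Second, $w_i$ is a subgradient at $x_i$ of the convex function $n^{-1}\sum_j|x-x_j|$. Therefore
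$$
\langle w_i-w_j,\theta_{ij}\rangle\ge0 .
\tag{A.5}
$$
Third, the cosines of the angles of a triangle, possibly degenerate, sum to at least one. Grouping terms by pairs and triples gives
$$
\frac1n\sum_{i<j}\langle w_i-w_j,\theta_{ij}\rangle=\sum_i|w_i|^2
\ge\frac1{n^2}\Big\{n(n-1)+2\binom n3\Big\}\ge\frac n4 .
\tag{A.6}
$$

Take $u=\sum_k\xi_kw_k+\sigma Z$, where $Z$ is an independent standard normal vector. Almost surely the $\langle u,x_i\rangle$ are distinct. Fix $i<j$ and write
$$
a_k=\langle w_k,\theta_{ij}\rangle,\qquad V=\sum_{k\ne i,j}\xi_ka_k,\qquad H(t)=2\Phi(t/\sigma)-1,
$$
where $\Phi$ is the standard normal distribution function. Averaging over $Z,\xi_i,\xi_j$ gives
$$
E\big[(\xi_i-\xi_j)\operatorname{sign}\langle u,\theta_{ij}\rangle\big]
=p_1(1-p_1)\int_{(1-p_1)a_j-p_1a_i}^{(1-p_1)a_i-p_1a_j}EH'(V+t)\,dt .
$$
The interval of integration lies in $[-1,1]$, and by (A.5) its signed length $a_i-a_j$ is nonnegative. Also $EV=0$, and $EV^2\le\sigma^2/4$ by (A.4). For $|t|\le1$, Jensen's inequality yields
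$$
EH'(V+t)\ge\frac{\sqrt{2/\pi}}\sigma\exp\Big\{-\frac{EV^2+t^2}{2\sigma^2}\Big\}
\ge\frac{\sqrt{2/\pi}\,e^{-5/8}}\sigma\ge\frac{0.4}\sigma .
$$
Sum over $i<j$ and use (A.6). This gives $EW^*\ge EW(u)\ge p_1(1-p_1)n/(10\sigma)$.

Changing one $\xi_i$ changes $W^*$ by at most one. The variance bound follows from the Efron–Stein inequality. ∎

**Proof of Theorem 3.** *Upper bound.* Euclidean balls in $\mathbb R^s$ have VC dimension $s+1$. For a class of VC dimension $v$, the expected uniform deviation of an empirical measure of size $n_r$ is at most $C\sqrt{v/n_r}$ (Vershynin, 2018, Theorem 8.3.23). Under $H_0$, given the labels, each class is a sample from $\nu$. Writing $\hat\nu_r$ and $\hat\nu$ for the class and pooled empirical measures, we obtain
$$
\sup_zT(z)\le n\max_r\sup_{B\text{ a ball}}|\hat\nu_r(B)-\hat\nu(B)|^2\le Cs
$$
with probability at least $1-\varepsilon/4$. The upper bound follows from (A.1).

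*Outliers counted in balls.* Add $m$ points with label 1, so far away that they come last from every original center. For such a center and $l\le n$,
$$
S_{1,l}-S'_{1,l}=\frac{lm(1-\hat p_1)}N .
$$
Squaring and summing over $l$ gives $m^2/n\le C\{T(x_i)+T'(x_i)\}$. Averaging over $i\le n$ yields
$$
m^2/n\le C(T+T_m^*).
\tag{A.7}
$$

*Outliers as centers.* Let $\xi_i=I(Y_i=1)-p_1$, and let $u$ give distinct values $\langle u,X_i\rangle$. For $z=tu$ with $t$ large, the distance from $z$ orders the sample by decreasing $\langle u,X_i\rangle$. If $\rho_i$ are these ranks, then
$$
\sum_lS_{1,l}(z)=\sum_i\Big(\frac{n+1}2-\rho_i\Big)\xi_i=\frac n2W(u).
$$
By Cauchy–Schwarz, $T(z)\ge W(u)^2/(4n)$.

The sample is almost surely in general position, so Lemma A.3 applies conditionally on the $X_i$. If $s>n-2$, we first apply a generic linear map onto $\mathbb R^{n-2}$. Chebyshev's inequality gives
$$
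P\Big\{\sup_zT(z)\ge cs\Big\}\ge1-C/s .
\tag{A.8}
$$
On this event, place all $m$ outliers near a maximizing $z$, without ties. By (A.1),
$$
ms/n\le C(T_m^*+m^2/n).
\tag{A.9}
$$
The exceptional probability in (A.8) is at most $\varepsilon/4$ unless $s\le4C/\varepsilon$. In the latter case (A.9) holds trivially with a larger constant.

Finally, $T\le C$ with probability at least $1-\varepsilon/4$, by Lemma A.2(i) and Markov's inequality. Combining (A.7) and (A.9) proves the lower bound. None of the events used depends on $m$. ∎

**Proof of Corollary 1.** (a) We may assume $m\le n$. Then $m(m+s)/n\to\infty$, so $T_m^*\to\infty$ in probability. The permutation mean of every extension is bounded by Lemma A.2(i). By Markov's inequality, the permutation p-value of a maximizing extension tends to zero in probability.

For the other parts, put $g(x,y)=E\gamma(F(X,x),F(X,y))$. This kernel is positive semidefinite. As an operator on $L^2(\nu)$ it has trace $\int_0^1\gamma(u,u)du=1/6$ and annihilates constants. We have $E\{\rho_{ik}/n-F(X_i,X_k)\}^2\le C/n$. Using (A.2) and then conditioning on $X_k,X_{k'}$, we get
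$$
E\{G_{kk'}-g(X_k,X_{k'})\}^2\le C/n .
\tag{A.10}
$$

(b) Theorem 3 gives $T'\le T+o_P(1)$ uniformly over extensions by at most $m$ points. Since $q>R/6$, Theorem 1 proves the assertion for the tabulated test.

For the permutation test, note that $\|G/n\|_F^2\le\lambda_1/6$. For fixed $\nu$, (A.10) shows that $\|G/n\|_F^2\to Eg(X,X')^2>0$ in probability. Under the variance assumption, Lemma A.2(i) bounds $\|G/n\|_F$ from below. In either case $\lambda_1$ is bounded away from zero in probability.

When $\lambda_1\ge c$, the distribution functions of $Q$ are uniformly equicontinuous. The approximations in Lemma A.2(ii) and (iii) then hold in Kolmogorov distance. Hence the p-value of every extension is at least the original p-value minus $o_P(1)$, uniformly over extensions. The original permutation p-value is valid under $H_0$, which proves (b).

(c) On the sphere, $g$ is rotation invariant. Every space of spherical harmonics of positive degree has dimension at least $s$. Thus every nonzero eigenvalue of $g$ has multiplicity at least $s$, and so is at most $1/(6s)$. It follows that $Eg(X,X')^2\le1/(36s)$.

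By (A.10) and Lemma A.2, the sample and all its 1-extensions have permutation mean $(R-1)/6+O(1/n)$ and permutation variance $O_P(1/s)$, uniformly. In particular, $T=(R-1)/6+O_P(s^{-1/2})$.

The center $u/|u|$ orders the sample by decreasing $\langle u,X_i\rangle$, so (A.8) holds on the sphere. Add one outlier near a maximizing center. By (A.1), with probability tending to one,
$$
T'\ge\frac{R-1}6+\frac{cs}n-O_P(s^{-1/2}).
$$
Since $s^{3/2}/n\to\infty$, Chebyshev's inequality shows that the permutation p-value tends to zero in probability. ∎

For the last two theorems, let $z$ be such that $d(z,X)$ has a continuous distribution. This holds for $\nu$-almost every $z$. Then $U=F(z,X)$ is uniform, and $H_r(u)=P(U\le u\mid Y=r)$ is Lipschitz with constant $1/p_r$. Define
$$
v(z)=\sum_rp_r\int_0^1\{H_r(u)-u\}^2du .
$$
We have $0\le v\le1$ and $MDD(X|Y)=Ev(X)$.

**Lemma A.4.** *Uniformly over all continuous laws, $\sqrt T=\sqrt{n\,MDD(X|Y)}+O_P(1)$.*

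*Proof.* Fix $z$ as above. Let $\hat H_r$ and $\hat H$ be the class and pooled empirical distribution functions of the $U_i$. Then
$$
T(z)/n=\sum_r\hat p_r\int_0^1h_r(u)^2du,
$$
where $h_r(u)=\hat H_r(U_{(l)})-l/n$ for $(l-1)/n<u\le l/n$. The Lipschitz property gives
$$
\sup_u|h_r(u)-H_r(u)+u|\le\sup_u|\hat H_r(u)-H_r(u)|+C\sup_u|\hat H(u)-u|+C/n .
$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, the right side has second moment at most $C/n$ on the event that all $n_r\ge p_rn/2$. Also $E(\sqrt{\hat p_r}-\sqrt{p_r})^2\le C/n$. Hence $\sqrt{T(z)}-\sqrt{nv(z)}$ has second moment at most $C$ on this event.

Apply this with $z=X_i$ to the other $n-1$ observations, and restore the $i$th observation by Lemma A.1(ii). For large $n$, the required events hold for all $i$ when $n_r\ge3p_rn/4$ for every $r$. Minkowski's inequality then gives
$$
\sqrt T=\sqrt{V_n}+O_P(1),\qquad V_n=\sum_iv(X_i).
$$
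Finally, $EV_n=n\,MDD(X|Y)$. If this is zero, then $V_n=0$. Otherwise $E(\sqrt{V_n}-\sqrt{EV_n})^2\le\mathrm{Var}\,V_n/EV_n\le1$. ∎

**Proof of Theorem 4.** Since $T(x_i)\le n$, we have $T/\tau\le T^{[\tau]}\le T$. For $m\le\delta\tau\le\delta\sqrt n$, (A.1) gives
$$
\sqrt{T/(2\tau)}-C_0\delta\le\sqrt{T'^{[\tau]}}\le\sqrt{T+\delta}+C_0\delta,
$$
where $C_0$ depends only on $(p_r)$.

(a) Choose $\delta$ so small that $C_0\delta<\sqrt q$ and that $t=(\sqrt q-C_0\delta)^2-\delta$ satisfies $t>R/6$ and $P(K\ge t)\le\alpha+\varepsilon/2$. Rejection of an extension then implies $T\ge t$.

Theorem 1 holds for every sequence. It therefore holds uniformly over data sets with $\max_r|\hat p_r-p_r|\le n^{-1/4}$. Conditioning on the points and the class sizes proves (a).

(b) By Lemma A.4, if $C$ is large, then $T\ge C\tau/4$ with probability at least $1-\varepsilon$. For large $C$, the lower bound above then exceeds $\sqrt q$.

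(c) If $T^{[\tau]}\ne T$, then $T(x_i)>\sqrt n$ for some $i$. Hence $S_{r,l}(x_i)^2>n_r\sqrt n/R$ for some $r$ and $l$. Hoeffding's (1963) inequality for sampling without replacement gives $P_\pi\{|S_{r,l}(x_i)|>t\}\le2e^{-2t^2/n}$. A union bound over the $Rn^2$ triples $(i,r,l)$ proves (c). ∎

**Proof of Theorem 5.** We hide the dependence in more cells than the sample can visit twice, a standard device in distribution testing. We then add rare centers from which the dependence is visible.

*The alternatives.* Identify $\mathcal M$ with $L^2[0,1]\oplus\mathbb R$ and put $x(t)=(I_{[0,t]},0)$. Fix an integer $J\ge2n^2/\varepsilon$. Let $f_0$ be a step function of period one that takes the value $r$ on an interval of length $p_r$ in each period. For independent uniform variables $V_1,\dots,V_J$ on $[0,1]$, put
$$
f(t)=f_0(Jt+V_{\lceil Jt\rceil}),\qquad 0<t\le1 .
$$
Every realization of $f$ takes the value $r$ on a set of measure $p_r$. At points in distinct cells $((j-1)/J,j/J]$, the values of $f$ are independent with law $(p_r)$.

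Choose a nonconstant polynomial $P_f$ such that $\{P_f\le0\}$ and $\{f=1\}$ have symmetric difference of measure at most $p_1(1-p_1)/2$. Such a polynomial exists by $L^2$ approximation of $1-2I(f=1)$. We take the first one in a fixed list of the polynomials with rational coefficients, so that the choice is measurable. Put $z_f(w)=((1-P_f')/2,\,w)$, where $P_f'$ is the derivative. Then
$$
\|z_f(w)-x(t)\|^2=\|z_f(w)\|^2+P_f(t)-P_f(0).
\tag{A.11}
$$

Let $\eta=\varepsilon(m+1)/(2n)\le1/2$ and let $U$ be uniform on $[0,1]$. For fixed $f$, define a law as follows. With probability $1-\eta$, take $(X,Y)=(x(U),f(U))$. With probability $\eta$, take $X=z_f(U)$ and an independent label with law $(p_r)$. This law has class probabilities $p_r$. It is continuous by (A.11), since also $\|x(t)-x(t')\|^2=|t-t'|$ and $\|z_f(w)-z_f(w')\|=|w-w'|$.

*Their discrepancy.* By (A.11), some ball $B$ centered at $z_f(w)$ meets the curve exactly in $\{x(t):P_f(t)\le0\}$. For this ball,
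$$
P(X\in B,Y=1)-p_1P(X\in B)=(1-\eta)\int_{\{P_f\le0\}}\{I(f=1)-p_1\}\,dt\ge\frac{p_1(1-p_1)}4 .
$$
The left side is a value of the function $p_1\{H_1(u)-u\}$ for the center $z_f(w)$. This function is 1-Lipschitz and vanishes at zero. Hence $v(z_f(w))\ge c$, with $c$ depending only on $p_1$. It follows that $MDD(X|Y)\ge c\eta$ for every $f$.

*The power.* We average over $f$. The number of observations from the second component is binomial$(n,\eta)$ and is independent of $f$. By Markov's inequality, it exceeds $m$ with probability at most $\varepsilon/2$.

Condition on this number being $j\le m$. The other $n-j$ observations lie in distinct cells except with probability at most $n^2/J\le\varepsilon/2$. Their joint law is therefore within $\varepsilon/2$, in total variation, of a null sample with $X=x(U)$. The full sample is a $j$-extension of these observations. So its conditional rejection probability is at most $\alpha+\varepsilon/2$.

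The average power is thus at most $\alpha+\varepsilon$, and some $f$ gives the required law. ∎
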